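# The Necessity of Integrability for Kernel-Based System Identification with Finite-Order Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravi and Smith showed that kernel-based system identification has a unique solution when the input is bounded and the kernel is integrable. Integrability was later relaxed to stability of the kernel, which is strictly weaker. This paper determines how much the relaxation gains, in terms of the order (semiseparability rank) of the kernel. For a stable Mercer kernel $k$ of order at most $d$, in discrete or continuous time, the worst-case squared norm of the convolution operator over inputs bounded by one is at least $\|k\|_1/(\pi d)$. The factor $\pi d$ cannot be lowered below $2d-3/2$. Hence, every stable kernel generated by a finite-dimensional linear state-space model, even a time-varying one, is integrable. So is every stable kernel whose errors of best order-$d$ approximation in the $L^\infty\to L^1$ norm are summable, and no non-summable rate suffices. For discrete-time kernels of length $n$ and order at most $d\le n$, the largest ratio of the two norms is $\min\{d,\sqrt{d\log_2(2n/d)}\}$, up to absolute constants. Finally, for a finite-order kernel whose RKHS has a dense set of stable elements, the identification problem is solvable for all bounded inputs and all data exactly when the kernel is integrable.

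## I. Introduction

System identification builds models of dynamical systems from measured signals [1]. In the kernel-based approach of Pillonetto and De Nicolao [2], the impulse response is estimated by regularized least squares in a reproducing kernel Hilbert space (RKHS), and prior knowledge enters through the kernel [3], [4]. Many of the kernels in use, including the tuned/correlated (TC), diagonal/correlated (DC) and stable spline (SS) kernels, are covariances of finite-dimensional state-space models. Such kernels are semiseparable, a structure on which fast implementations of the method rely [5], [6].

The estimate is given by the representer theorem, provided that the convolution operators are continuous on the RKHS. Khosravi and Smith [7] proved this continuity for bounded inputs and integrable kernels, and deduced the existence and uniqueness of the estimate. Pillonetto and Bisiacco [8] then showed that stability of the kernel is the exact condition for continuity under all bounded inputs; see also [9]. Stable kernels that are not integrable exist in discrete time [10] and in continuous time [11]. These examples consist of blocks of growing rank, where a block of rank $d$ separates the two relevant norms by a factor of order $\sqrt d$. For non-negative kernels, a constant input shows that stability and integrability coincide. These results leave open whether a state-space kernel can use changes of sign to be stable without being integrable.

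This paper shows that it cannot. We bound the worst-case norm of the convolution operator from below, matching the upper bound behind [7] to within a factor $\pi d$ for kernels of order $d$. We then find the exact rate of approximation by finite-order kernels that forces a stable kernel to be integrable. We also determine the largest gap between the two norms, up to absolute constants, for every length and order in discrete time.

The closest earlier estimates concern time-invariant systems, for which the $L^1$ norm of the impulse response is controlled by twice the sum of the Hankel singular values [12], [13]. We borrow the Cauchy–Schwarz step behind that bound, as well as its extremal all-pass systems. In the time-varying setting, Rychkov [14] ruled out cancellation in Volterra kernels that are polynomial in one variable, under a doubling condition on a weight. We need no such condition, because we first change the time variable using a weight supplied by Grothendieck's theorem [15].

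## II. Notation and Preliminaries

The time set $\mathbb T$ is $\mathbb Z_+$ or $\mathbb R_+$, and integrals over $\mathbb Z_+$ are sums. We write $\mathcal L^1$ for the integrable functions on $\mathbb T$, and $\mathcal L^\infty$ for the bounded measurable signals on $\mathbb T\cup(-\mathbb T)$. For $u\in\mathcal L^\infty$, the convolution operator at time $\tau$ is
$$L^u_\tau(g)=\int_{\mathbb T}g_s\,u_{\tau-s}\,ds,\qquad g\in\mathcal L^1 .$$

Let $\mathcal S$ be the space of symmetric functions $a:\mathbb T\times\mathbb T\to\mathbb R$, required to be continuous when $\mathbb T=\mathbb R_+$. Let $\mathcal V$ be the set of measurable functions $v:\mathbb T\to[-1,1]$ with bounded support. For $a\in\mathcal S$, define
$$\|a\|_1=\iint|a(s,t)|\,ds\,dt,\qquad \|a\|_{\infty,1}=\sup_{v,w\in\mathcal V}\Big|\iint v_s\,a(s,t)\,w_t\,ds\,dt\Big| .$$
Both quantities may be infinite, and $\|a\|_{\infty,1}\le\|a\|_1$.

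A symmetric $n\times n$ matrix is indexed by $0,\dots,n-1$ and is extended by zero to $\mathbb Z_+\times\mathbb Z_+$. The semidefinite ordering is denoted by $\preceq$. If an $n\times n$ matrix satisfies $0\preceq K\preceq I$, then $\|K\|_{\infty,1}\le n$.

**Theorem 1** (Grothendieck; see [15, Secs. 2 and 5]). *Let $A$ be a real symmetric matrix of finite size.*

*i) If $A\succeq0$, there is a diagonal matrix $D\succeq A$ with $\operatorname{tr}D\le\frac\pi2\|A\|_{\infty,1}$.*

*ii) In general, there is a diagonal matrix $D$ with $-D\preceq A\preceq D$ and $\operatorname{tr}D\le2\|A\|_{\infty,1}$.*

Part i) is the factorization form of the little Grothendieck theorem. Part ii) follows from the factorization form of Grothendieck's theorem by averaging its two probability vectors, since the real Grothendieck constant is less than $2$.

## III. Kernel-Based System Identification

**Definition 1** ([3]). A *Mercer kernel* is a positive semidefinite $k\in\mathcal S$. Its RKHS is denoted by $\mathcal H_k$ and its sections by $k_t=k(t,\cdot)$. The kernel is *stable* if $\mathcal H_k\subseteq\mathcal L^1$, and *integrable* if $\|k\|_1<\infty$.

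Suppose that a system is driven by $u\in\mathcal L^\infty$ and that the outputs $y=(y_1,\dots,y_N)$ are measured at fixed times $t_1,\dots,t_N$. For a fixed $\lambda>0$, the estimation problem is
$$\min_{g\in\mathcal H_k\cap\mathcal L^1}\ \sum_{i=1}^N\big(L^u_{t_i}(g)-y_i\big)^2+\lambda\|g\|_{\mathcal H_k}^2 .\tag{1}$$
For a stable kernel, this is the problem studied in [7]. The intersection with $\mathcal L^1$ keeps the cost defined for every other kernel.

When discussing non-existence, we assume that $\mathcal H_k\cap\mathcal L^1$ is dense in $\mathcal H_k$. This holds whenever all sections are integrable, and it excludes degenerate cases such as $\mathcal H_k\cap\mathcal L^1=\{0\}$ with $k\neq0$. In discrete time, the same condition characterizes the stability-compatible kernels of [16].

Part i) of the next theorem is known [8], [9], and part ii) is a routine complement. Both are proved in Appendix A.

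**Theorem 2.** *Let $k$ be a Mercer kernel.*

*i) The kernel is stable if and only if $\|k\|_{\infty,1}<\infty$. In that case, (1) has a unique solution for all $u\in\mathcal L^\infty$ and $y\in\mathbb R^N$. Moreover, for every $\tau$,*
$$\sup_{\|u\|_\infty\le1}\|L^u_\tau\|^2_{\mathcal H_k\to\mathbb R}=\|k\|_{\infty,1}.\tag{2}$$

*ii) Suppose that $k$ is not stable and $\mathcal H_k\cap\mathcal L^1$ is dense in $\mathcal H_k$. Then there is $u\in\mathcal L^\infty$ such that $L^u_{t_1}$ is discontinuous in the norm of $\mathcal H_k$, and (1) has no solution for any $y$ outside a proper subspace of $\mathbb R^N$.*

By (2), the continuity theorem of [7] corresponds to the upper bound $\|k\|_{\infty,1}\le\|k\|_1$. The room for weakening its kernel hypothesis therefore depends on *how much smaller than $\|k\|_1$ the left-hand side of (2) can be*. The next two sections answer this question.

## IV. Lower Bounds for Convolution Operators

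The bounds are stated in terms of the semiseparability rank, which we call the order.

**Definition 2.** The *local order* $\rho_r(a)$ of $a\in\mathcal S$ at $r\in\mathbb T$ is the rank of the restriction of $a$ to the *corner* $\{(s,t):t\le r\le s\}$. Here, the rank is the supremum of the ranks of finite submatrices. The *order* of $a$ is $\sup_r\rho_r(a)$.

Suppose that $k$ is the covariance of $c_t^\top x_t$, where $x_t\in\mathbb R^d$ is the state of a linear time-varying system driven by white noise. With transition matrix $\Phi$ and state covariance $\Pi_t$, we have
$$k(s,t)=\big[c_s^\top\Phi(s,r)\big]\big[\Phi(r,t)\Pi_tc_t\big],\qquad t\le r\le s,$$
so $k$ has order at most $d$. The TC and DC kernels have order one, and the second-order SS kernel has order two. The order is subadditive under sums and submultiplicative under pointwise products.

We need two lemmas. The first contains the main estimate. Its proof assigns to index $s$ a time interval of length $D_{ss}$ and then integrates along anti-diagonals, each half of which lies in a single corner.

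**Lemma 3.** *Let $A$ be a symmetric $n\times n$ matrix of order at most $d$, where $d\ge1$. Suppose that $\alpha D\preceq A\preceq\beta D$, where $D\succeq0$ is diagonal and $\alpha\le0\le\beta$. Then*
$$\|A\|_1\le(\beta-\alpha)\,\min\Big\{2d,\ \sqrt{2d\ln(1+n/d)}\Big\}\,\operatorname{tr}D .\tag{3}$$

*Proof.* See Appendix B. ∎

The second lemma passes between matrices and kernels.

**Lemma 4.** *i) Let $a\in\mathcal S$ have order at most $d$. There are finite symmetric matrices $A_j$ of order at most $d$ such that*
$$\lim_{j\to\infty}\|A_j\|_1=\|a\|_1,\qquad \limsup_{j\to\infty}\|A_j\|_{\infty,1}\le\|a\|_{\infty,1}.$$
*They are positive semidefinite if $a$ is.*

*ii) There is a linear map $a\mapsto\tilde a$ from symmetric functions on $\mathbb Z_+^2$ to continuous symmetric functions on $\mathbb R_+^2$ that preserves positive semidefiniteness, $\|\cdot\|_1$ and $\|\cdot\|_{\infty,1}$, and satisfies $\rho_r(\tilde a)\le\rho_{\lfloor r\rfloor}(a)$.*

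*Proof.* See Appendix C. ∎

**Theorem 5** (Lower Bound for Convolution Operators). *Let $d\ge1$, and let $k$ be a Mercer kernel of order at most $d$. Then*
$$\|k\|_1\le\pi d\,\|k\|_{\infty,1}.\tag{4}$$
*In particular, if $k$ is stable, then it is integrable and, for every $\tau$,*
$$\frac{\|k\|_1}{\pi d}\le\sup_{\|u\|_\infty\le1}\|L^u_\tau\|^2_{\mathcal H_k\to\mathbb R}\le\|k\|_1 .\tag{5}$$
*Moreover, every $a\in\mathcal S$ of order at most $d$, positive semidefinite or not, satisfies*
$$\|a\|_1\le8d\,\|a\|_{\infty,1}.\tag{6}$$

*Proof.* By Lemma 4 i), it suffices to prove (4) and (6) for a finite matrix $A$. If $A\succeq0$, take $D$ from Theorem 1 i). Lemma 3 with $(\alpha,\beta)=(0,1)$ gives
$$\|A\|_1\le2d\operatorname{tr}D\le\pi d\,\|A\|_{\infty,1}.$$
In general, take $D$ from Theorem 1 ii). Lemma 3 with $(\alpha,\beta)=(-1,1)$ gives $\|A\|_1\le4d\operatorname{tr}D\le8d\|A\|_{\infty,1}$. Finally, (5) follows from (2) and (4). ∎

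For kernels of infinite order, the relevant quantity is the distance to functions of finite order.

**Definition 3.** For a Mercer kernel $k$ and $d\in\mathbb Z_+$, let
$$e_d(k)=\inf\big\{\|k-h\|_{\infty,1}:\ h\in\mathcal S\text{ has order at most }d\big\}.$$

The sequence $e_d(k)$ is non-increasing, and $e_0(k)=\|k\|_{\infty,1}$. This norm suits problem (1): for stable kernels $k$ and $h$ and inputs bounded by one, $\|k-h\|_{\infty,1}$ bounds the change in every entry of the output kernel matrix of [7] when $k$ is replaced by $h$.

**Theorem 6** (Kernels of Arbitrary Order). *Every Mercer kernel satisfies*
$$\|k\|_1\le96\sum_{d=0}^\infty e_d(k).\tag{7}$$

*Proof.* We use Bernstein's dyadic argument for inverse approximation theorems [17, Ch. 7]. Assume that $E=\sum_de_d(k)$ is finite, and fix $\eta>0$. Put
$$d_j=2^j-1,\qquad \delta_j=e_{d_j}(k)+4^{-j}\eta,\qquad j\in\mathbb Z_+ .$$
Let $h_0=0$. For $j\ge1$, choose $h_j\in\mathcal S$ of order at most $d_j$ with $\|k-h_j\|_{\infty,1}\le\delta_j$. This inequality also holds for $j=0$.

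The difference $h_{j+1}-h_j$ has order at most $3\cdot2^j$, and $\|h_{j+1}-h_j\|_{\infty,1}\le2\delta_j$. Therefore, (6) gives
$$\|h_{j+1}-h_j\|_1\le48\cdot2^j\delta_j .$$
For $j\ge1$, monotonicity gives $2^{j-1}e_{d_j}(k)\le\sum_{d=2^{j-1}}^{2^j-1}e_d(k)$. Hence $\sum_j2^j\delta_j\le2(E+\eta)$, and $h_j$ converges in $L^1(\mathbb T^2)$ to a function $h$ with $\|h\|_1\le96(E+\eta)$.

Since $\delta_j\to0$, the functions $k$ and $h$ have the same integral over every bounded rectangle. Thus $k=h$ almost everywhere. Letting $\eta\to0$ proves (7). ∎

This yields a converse to the results of [7].

**Corollary 7** (Necessity of Integrability). *Let $k$ be a Mercer kernel of finite order or, more generally, one with $\sum_{d\ge d_0}e_d(k)<\infty$ for some $d_0$. Then $k$ is stable if and only if it is integrable. If, in addition, $\mathcal H_k\cap\mathcal L^1$ is dense in $\mathcal H_k$, the following are equivalent:*

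*i) $k$ is integrable;*

*ii) $L^u_{t_1},\dots,L^u_{t_N}$ are continuous on $\mathcal H_k\cap\mathcal L^1$, in the norm of $\mathcal H_k$, for every $u\in\mathcal L^\infty$;*

*iii) problem (1) has a solution for every $u\in\mathcal L^\infty$ and $y\in\mathbb R^N$.*

*Proof.* An integrable kernel is stable by Theorem 2 i). If $k$ is stable, then $e_d(k)\le e_0(k)<\infty$ for all $d$. The whole series in (7) then converges, so $k$ is integrable. Under the density assumption, Theorem 2 shows that ii) and iii) hold for stable kernels and fail for all others. ∎

Theorem 6 also gives lower bounds for the approximation of explicit kernels.

**Example.** In either time domain, let
$$k(s,t)=b_sb_t\,\frac{\sin(s-t)}{s-t},\qquad b_t=\frac1{\sqrt{t+2}\,\ln(t+2)} .$$
Since $\frac{\sin x}{x}=\frac12\int_{-1}^1e^{\mathrm i\omega x}d\omega$, this is a Mercer kernel, and Parseval's identity gives $\|k\|_{\infty,1}\le\pi\int b_t^2\,dt<\infty$. For $t\le s\le2t$, we have $b_s\ge b_t/3$. Hence $\int|k(s,t)|\,ds\ge c\,b_t^2\ln t$ for some $c>0$ and all large $t$, and so $\|k\|_1=\infty$. Thus $k$ is stable but not integrable, and (7) forces $\sum_de_d(k)=\infty$.

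## V. Sharpness of the Bounds

We use two families of matrices. The first shows that, for $(\alpha,\beta)=(0,1)$, the constant $2d$ in Lemma 3 is optimal up to an additive term $3/2$.

**Lemma 8.** *For every integer $d\ge1$ and every $C<2d-\frac32$, there are $n$ and an $n\times n$ matrix $K$ of order at most $d$ such that $0\preceq K\preceq I$ and $\|K\|_1>Cn$.*

*Proof.* See Appendix D. ∎

The second family has a smaller constant but a controlled size.

**Lemma 9.** *Let $q\ge1$ be an integer and $m\ge1$ a power of two. There is an orthogonal projection matrix $K$ of size $n=2^{q-1}m$ and order at most $qm$ such that $\|K\|_1\ge nq\sqrt m/8$.*

*Proof.* See Appendix E. ∎

**Theorem 10** (Sharpness). *The following hold in both time domains.*

*i) The factor $\pi d$ in (4) cannot be replaced by any number smaller than $2d-\frac32$.*

*ii) Let $\varepsilon_0\ge\varepsilon_1\ge\cdots$ tend to zero, and let $\nu:\mathbb T\to[1,\infty)$ be non-decreasing and unbounded. There is a stable Mercer kernel $k$ such that*
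$$e_d(k)\le\varepsilon_d\ \text{ for all }d,\qquad \rho_r(k)\le\nu(r)\ \text{ for all }r,\qquad \|k\|_1\ge\sum_{d=0}^\infty\varepsilon_d .$$

*Proof.* By Lemma 4 ii), it suffices to treat $\mathbb T=\mathbb Z_+$. Part i) follows from Lemma 8, because its matrices satisfy $\|K\|_{\infty,1}\le n$.

For part ii), choose positive semidefinite matrices $K_d$ of order at most $d$ such that
$$\|K_d\|_{\infty,1}\le1,\qquad\|K_d\|_1\ge d .$$
For $d=1$, take $K_1=[1]$. For $d\ge2$, we have $d<2d-\frac32$, so we can take $K/n$ from Lemma 8 with $C=d$.

As in [10], we assemble a block-diagonal kernel. Place the blocks $(\varepsilon_{d-1}-\varepsilon_d)K_d$ on disjoint integer intervals $J_1,J_2,\dots$, chosen so far out that $\nu\ge d$ on $J_d$. Let $k$ vanish elsewhere. The corner at $r$ meets $J_d\times J_d$ only if $r\in J_d$, so $\rho_r(k)\le\nu(r)$.

For the same reason, the sum of the first $d$ blocks is a Mercer kernel of order at most $d$. Therefore,
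$$e_d(k)\le\sum_{j>d}(\varepsilon_{j-1}-\varepsilon_j)=\varepsilon_d .$$
The case $d=0$ shows that $k$ is stable. Finally, exchanging sums of non-negative terms gives
$$\|k\|_1\ge\sum_{j\ge1}j(\varepsilon_{j-1}-\varepsilon_j)=\sum_{d\ge0}\varepsilon_d .\qquad∎$$

By Theorems 6 and 10, the bounds $e_d(k)\le\varepsilon_d$ force integrability if and only if $\sum_d\varepsilon_d<\infty$. Likewise, a non-decreasing bound on the local order forces stable kernels to be integrable if and only if that bound stays bounded as $r\to\infty$.

For finite impulse response models, the length of the kernel also limits the gap. Let $R(n,d)$ be the supremum of $\|K\|_1/\|K\|_{\infty,1}$ over all non-zero positive semidefinite $n\times n$ matrices of order at most $d$.

**Theorem 11** (Kernels of Finite Length). *For all integers $1\le d\le n$,*
$$\frac1{16}\le\frac{R(n,d)}{\min\big\{d,\ \sqrt{d\log_2(2n/d)}\big\}}\le\pi .$$

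*Proof.* The upper bound follows from Theorem 1 i) and Lemma 3, since $\ln(1+n/d)\le\log_2(2n/d)$.

For the lower bound, put $\ell=\min\{d,\log_2(2n/d)\}\ge1$, so that the denominator equals $\sqrt{d\ell}$. Let $q=\lfloor\ell\rfloor$, and let $m$ be the largest power of two not exceeding $d/q$. Then
$$q\ge\frac\ell2,\qquad \frac d2\le qm\le d,\qquad 2^{q-1}m\le\frac nd\cdot d=n .$$
The matrix of Lemma 9, padded with zeros, is therefore admissible. Its $\|\cdot\|_{\infty,1}$ norm is at most its size before padding. Hence
$$R(n,d)\ge\frac{q\sqrt m}8=\frac{\sqrt{q\cdot qm}}8\ge\frac{\sqrt{d\ell}}{16}.\qquad∎$$

The gap thus grows linearly in $d$ until $d$ is comparable to $\log n$, and more slowly afterwards. At $d=n$, there is no constraint on the order, and we recover the rate $\sqrt n$ familiar from Littlewood's work on bilinear forms [18]. The blocks used in [10] give a ratio of order $\sqrt{\log n}$.

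## VI. Conclusion

For Mercer kernels of finite order, stability and integrability are equivalent. Within this class, the kernel hypothesis of Khosravi and Smith therefore cannot be weakened if the convolution operators are to be defined and continuous on the whole RKHS for all bounded inputs. Any stable kernel beyond their theorem has non-summable errors of finite-order approximation. Such kernels exist below every non-increasing, non-summable error bound, and with arbitrarily slow growth of the local order. The best constant in (4) lies between $2d-3/2$ and $\pi d$, and its exact value is not determined here.

## Appendix

### A. Proof of Theorem 2

*Part i).* For $v\in\mathcal V$, let $\varphi_v=\int v_tk_t\,dt\in\mathcal H_k$. This is a finite sum in discrete time. In continuous time, it is a Bochner integral, since $t\mapsto k_t$ is norm-continuous. The reproducing property gives
$$\langle\varphi_v,g\rangle_{\mathcal H_k}=\int v_tg_t\,dt,\qquad\langle\varphi_v,\varphi_w\rangle_{\mathcal H_k}=\iint v_sk(s,t)w_t\,ds\,dt .$$
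Consequently,
$$\|k\|_{\infty,1}=\sup_{v\in\mathcal V}\|\varphi_v\|_{\mathcal H_k}^2=\sup_{\|g\|_{\mathcal H_k}\le1}\|g\|_1^2 .\tag{8}$$
If this quantity is finite, $k$ is stable. Conversely, if $k$ is stable, the family $\{\varphi_v\}$ is weakly bounded, and hence bounded by the uniform boundedness principle.

Identity (2) follows from (8) and $\sup_{\|u\|_\infty\le1}|L^u_\tau(g)|=\|g\|_1$. The cost in (1) is then continuous and strongly convex on $\mathcal H_k$, so it has a unique minimizer.

*Part ii).* Equip $\mathcal X=\mathcal H_k\cap\mathcal L^1$ with the norm of $\mathcal H_k$. Suppose that $L^u_{t_1}$ is bounded on $\mathcal X$ for every $u\in\mathcal L^\infty$. Then the unit ball of $\mathcal X$ is weakly bounded in $\mathcal L^1$, so $\|g\|_1\le C\|g\|_{\mathcal H_k}$ on $\mathcal X$ for some $C$. Convergence in $\mathcal H_k$ implies pointwise convergence. Density and Fatou's lemma therefore extend this inequality to $\mathcal H_k$, contradicting the assumption that $k$ is not stable.

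Fix $u$ for which $L^u_{t_1}$ is unbounded, and write $L=(L^u_{t_1},\dots,L^u_{t_N})^\top$. The set
$$W=\{c\in\mathbb R^N:\ c^\top L\text{ is bounded on }\mathcal X\}$$
is a proper subspace. For $c\in W$, let $Tc\in\mathcal H_k$ represent $c^\top L$. By density, $Tc$ is unique and linear in $c$.

Suppose that $g$ solves (1) for the data $y$, and put $c=y-Lg$. The first-order condition is $c^\top Lf=\lambda\langle g,f\rangle_{\mathcal H_k}$ for all $f\in\mathcal X$. Thus $c\in W$, $Tc=\lambda g\in\mathcal X$, and $y=c+\lambda^{-1}LTc$. All such $y$ lie in a linear image of $\{c\in W:Tc\in\mathcal X\}$, which has dimension less than $N$. ∎

### B. Proof of Lemma 3

The hypothesis remains true when $D$ is replaced by $D+\varepsilon I$ with $\varepsilon>0$, so we may assume that $w_s:=D_{ss}>0$ for all $s$. If $\alpha=\beta$, then $A=0$. Otherwise, we rescale so that $\operatorname{tr}D=1$ and $\beta-\alpha=1$.

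*Change of time.* Split $[0,1)$ into consecutive half-open intervals $I_0,\dots,I_{n-1}$ of lengths $w_0,\dots,w_{n-1}$. Define
$$\kappa(x,y)=\frac{A_{st}}{w_sw_t},\qquad(x,y)\in I_s\times I_t .$$
Then $\iint|\kappa|=\|A\|_1$. Let $B$ be the self-adjoint operator on $L^2(0,1)$ with kernel $\kappa$. If $\bar f_s$ is the mean of $f$ over $I_s$, then
$$\langle Bf,f\rangle=\bar f^\top A\bar f,\qquad0\le\bar f^\top D\bar f\le\|f\|_2^2 .$$
Since $\alpha\le0\le\beta$, it follows that $\alpha I\preceq B\preceq\beta I$. Hence
$$\|B\|\le1,\qquad\Big\|B-\frac{\alpha+\beta}2I\Big\|\le\frac12 .\tag{9}$$

*Corners.* Let $z$ be an interior point of some $I_r$, which excludes only finitely many $z$. Let $B_z:L^2(0,z)\to L^2(z,1)$ be the corresponding block of $B$. The identity contributes nothing to this block, so (9) gives $\|B_z\|\le\frac12$. The block involves only entries $A_{st}$ with $t\le r\le s$, so its rank is at most $d$. Its singular value decomposition reads
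$$\kappa(x,y)=\sum_{i=1}^{d'}\sigma_i\,\phi_i(x)\,\psi_i(y),\qquad y<z<x,\tag{10}$$
where $d'\le d$, $0<\sigma_i\le\frac12$, and $\{\phi_i\}$ and $\{\psi_i\}$ are orthonormal families.

The singular functions lie in the ranges of $B_z$ and its adjoint. They can therefore be taken constant on the non-empty sets $I_s\cap(z,1)$ and $I_t\cap(0,z)$, respectively, all of which have positive length. With this choice, (10) holds at every point with $0<y<z<x<1$.

*First bound.* Put $m(z)=\min\{z,1-z\}$. By (10) and the Cauchy–Schwarz inequality,
$$\int_0^{m(z)}|\kappa(z+h,z-h)|\,dh\le\sum_i\sigma_i\|\phi_i\|_2\|\psi_i\|_2\le\frac d2 .$$
The substitution $(x,y)=(z+h,z-h)$ has Jacobian of modulus $2$. By the symmetry of $\kappa$,
$$\|A\|_1=4\int_0^1\!\!\int_0^{m(z)}|\kappa(z+h,z-h)|\,dh\,dz\le2d .$$

*Second bound.* By (10), the squared Hilbert–Schmidt norm of $B_z$ is at most $d/4$. For $y<x$, the set of $z$ with $y<z<x$ has length $x-y$. Therefore,
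$$\iint|x-y|\,\kappa(x,y)^2\,dx\,dy=2\int_0^1\|B_z\|_{\rm HS}^2\,dz\le\frac d2 .$$
Moreover, $\iint\kappa^2\le n$, because $B$ has rank at most $n$ and norm at most one. With $\delta=d/(2n)$, these estimates give $\iint(|x-y|+\delta)\kappa^2\le d$.

For each $x\in[0,1]$, concavity of the logarithm gives
$$\int_0^1\frac{dy}{|x-y|+\delta}=\ln\Big(1+\frac x\delta\Big)+\ln\Big(1+\frac{1-x}\delta\Big)\le2\ln\Big(1+\frac nd\Big).$$
The Cauchy–Schwarz inequality now yields
$$\|A\|_1^2\le\iint(|x-y|+\delta)\,\kappa^2\cdot\iint\frac1{|x-y|+\delta}\le2d\ln\Big(1+\frac nd\Big).\qquad∎$$

### C. Proof of Lemma 4

*Part i).* In discrete time, take the leading $j\times j$ submatrices of $a$.

In continuous time, divide $[0,j]^2$ into squares of side $\eta=j/n$. By uniform continuity, we can choose $n$ so that $a$ varies by at most $j^{-3}$ on each square. Set
$$A_j=\big[\eta^2a(p\eta,q\eta)\big]_{p,q=0}^{n-1}.$$
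Each corner of $A_j$ is a scaled submatrix of a corner of $a$, so $A_j$ has order at most $d$. It is positive semidefinite if $a$ is. Comparing $a$ with its sampled step function, and using step functions as test functions, gives
$$\Big|\|A_j\|_1-\iint_{[0,j]^2}|a|\Big|\le\frac1j,\qquad\|A_j\|_{\infty,1}\le\|a\|_{\infty,1}+\frac1j .$$

*Part ii).* Let $b(s)=2\sin^2(\pi s)$, and define
$$\tilde a(s,t)=b(s)\,a(\lfloor s\rfloor,\lfloor t\rfloor)\,b(t).$$
This function is continuous because $b$ vanishes at the integers. The statements on semidefiniteness and local order follow directly from the formula. Since $b\ge0$ has integral one over each $[i,i+1]$, the norm $\|\cdot\|_1$ is preserved. As $v$ ranges over $\mathcal V$, the sequence $\big(\int_i^{i+1}v_sb(s)\,ds\big)_i$ ranges over all finitely supported sequences with values in $[-1,1]$. Hence $\|\cdot\|_{\infty,1}$ is preserved as well. ∎

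### D. Proof of Lemma 8

Let $q=d-1$. For $a_1,\dots,a_q\in(0,1)$, consider the all-pass function
$$G(z)=\prod_{j=1}^q\frac{a_j-z}{1-a_jz}=\sum_{h\ge0}g_hz^h .$$

*Choice of poles.* We first verify the classical fact (cf. [12]) that $\|g\|_1$ can be made arbitrarily close to $2q+1$. For $q=0$, we have $\|g\|_1=1$. Multiplying $G$ by one more factor, with parameter $a$, replaces $g$ by
$$ag-(1+a)\,g*p_a,$$
where $p_a(h)=(1-a)a^{h-1}$ for $h\ge1$ and $p_a(h)=0$ otherwise. Here $\|p_a\|_1=1$ and $\|p_a(\cdot-h)-p_a\|_1=2(1-a^h)$. Therefore, as $a\to1$,
$$\|g*p_a-G(1)p_a\|_1\le2\sum_h|g_h|(1-a^h)\to0 .$$
Also, $|G(1)|=1$, and $\sum_h\min\{|g_h|,2p_a(h)\}\to0$ by dominated convergence. The norm of the new sequence thus tends to $\|g\|_1+2$, and the claim follows by induction.

Since $|g_0|\le1$ and $C<2q+\frac12$, we can fix $G$ such that
$$\frac12+\sum_{h\ge1}|g_h|>C.\tag{11}$$

*The matrix.* Let $(\xi_t)_{t\in\mathbb Z}$ be white noise of unit variance, and put $\zeta_t=\sum_{h\ge0}g_h\xi_{t-h}$. Since $G$ is all-pass, $\zeta$ is also white with unit variance. Interleave the sum and the difference of these signals:
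$$X_{2t}=\frac{\zeta_t+\xi_t}2,\qquad X_{2t+1}=\frac{\zeta_t-\xi_t}2 .$$
Let $n=2M$, and let $K$ be the covariance matrix of $(X_0,\dots,X_{n-1})$. For $c\in\mathbb R^n$,
$$\sum_sc_sX_s=\frac12\sum_t(c_{2t}+c_{2t+1})\zeta_t+\frac12\sum_t(c_{2t}-c_{2t+1})\xi_t .$$
The inequality $(x+y)^2\le2x^2+2y^2$ gives
$$c^\top Kc\le\frac12\sum_t\big[(c_{2t}+c_{2t+1})^2+(c_{2t}-c_{2t+1})^2\big]=\|c\|_2^2 .$$
Thus $0\preceq K\preceq I$.

*Order.* The filter $G$ has a stable realization with a state $x_t\in\mathbb R^q$ determined by $\xi_{t-1},\xi_{t-2},\dots$. Let $r\in\{2t,2t+1\}$. Every $X_s$ with $s\ge r$ is a linear combination of the components of $x_t$, of $\xi_t$, and of $\xi_{t+1},\xi_{t+2},\dots$. The variables in the last group are uncorrelated with every $X_{s'}$ for $s'\le r$. Hence $\rho_r(K)\le q+1=d$.

*Norm.* For $h\ge1$ and $i,j\in\{0,1\}$, whiteness and causality give
$$\mathbb E\big[X_{2(t+h)+i}X_{2t+j}\big]=\frac{(-1)^jg_h}4,\qquad\mathbb E\big[X_{2t}^2+X_{2t+1}^2\big]=1 .$$
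Summing the absolute values of these entries and their transposes, we obtain
$$\frac{\|K\|_1}n\ge\frac12+\sum_{h=1}^{M-1}\Big(1-\frac hM\Big)|g_h| .$$
By (11), the right-hand side exceeds $C$ for large $M$. ∎

### E. Proof of Lemma 9

Put $M=2^{q-1}$. For $0\le j\le q-1$, let $E_j$ be the $M\times M$ matrix that averages over consecutive blocks of length $2^j$. Each $E_j$ has order one. The $E_j$ are orthogonal projections with decreasing ranges, so
$$P=\sum_{j=0}^{q-1}(-1)^jE_j$$
is an orthogonal projection of order at most $q$.

Given $s$ and $t$, let $l$ be the least integer such that they share a block of length $2^l$. Then
$$|P_{st}|=\Big|\sum_{j=l}^{q-1}(-2)^{-j}\Big|\ge2^{-l-1}.$$
For fixed $s$, each value $l\in\{0,\dots,q-1\}$ occurs for at least $2^{l-1}$ indices $t$. Hence $\|P\|_1\ge Mq/4$.

Let $U$ be the $m\times m$ Sylvester–Hadamard matrix divided by $\sqrt m$. It is symmetric and orthogonal, and $\operatorname{tr}U\ge0$. Thus $Q=(I+U)/2$ is an orthogonal projection, and
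$$\|Q\|_1=\operatorname{tr}Q+\frac{m(m-1)}{2\sqrt m}\ge\frac{m^{3/2}}2 .$$

Let $K=P\otimes Q$, with blocks $P_{st}Q$. This is an orthogonal projection of size $n=Mm$. Each corner of $K$ is a submatrix of the Kronecker product of a corner of $P$ with $Q$, so $K$ has order at most $qm$. Finally,
$$\|K\|_1=\|P\|_1\|Q\|_1\ge\frac{nq\sqrt m}8 .\qquad∎$$
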